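# Approximating the Partition Function with Inaccurate Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation schemes for the partition function of an exponential family usually require samplers whose error shrinks with the target precision $\epsilon$. We show that much less is needed for structures encoded by $n$ bits. For every fixed $\eta>0$, a sampler that accepts arbitrary linear terms in the exponent and has total variation error $c_\eta n^{-1/4-\eta}$ yields an exactly unbiased estimator of the partition function with relative variance at most 5. This gives an FPRAS whose tolerated error depends neither on $\epsilon$ nor on the norms of the features and parameters. We also treat samplers that can only vary the temperature. For scores bounded by $L$, the tolerable error is then $\Theta(\epsilon/\sqrt L)$, and it is attained with $O(L/\epsilon^2)$ samples.

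## 1 Introduction

We study structured prediction with models of the form
$$p(y|x,\theta)=\frac{\exp\langle\phi(x,y),\theta\rangle}{Z(\theta|x)},\qquad y\in\mathcal Y,$$
where $\|\phi(x,y)\|\le R$ and $\|\theta\|\le B$. Training such a model calls for the partition function $Z(\theta|x)$ and the gradient of its logarithm. Fix $x$ and $\theta$, and write $Z=Z(\theta|x)$, $H(y)=\langle\phi(x,y),\theta\rangle$ and $L=\max(1,BR)$. A fully polynomial randomised approximation scheme (FPRAS) returns $Z$ within a factor $1\pm\epsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.

Vembu, Gärtner and Boley (2009, Theorem 2.5) obtained an FPRAS from $O(L^2/\epsilon^2)$ exact samples of the distributions $\pi_\beta=p(\cdot|x,\beta\theta)$, $\beta\in[0,1]$. Their Theorem A.1 allows the samples a total variation error $\delta=O(\epsilon/L)$. The number of samples is now well understood. Following Štefankovič et al. (2009) and Huber (2015), Kolmogorov (2018) gave an algorithm that needs $O(L/\epsilon^2)$ samples in this setting. Guo et al. (2026) achieved the same count non-adaptively and proved matching lower bounds for Gibbs distributions over a broad range of parameters. Both papers handle inaccurate samplers by coupling every call to an exact one, which requires $\delta=O(\epsilon^2/L)$.

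Our question is how large $\delta$ may be. It matters whenever a sampler's error cannot be reduced by running it longer, as with a learned sampler.

If $\mathcal Y\subseteq\{-1,1\}^n$, a reduction can also act on individual coordinates. The reduction of Jerrum et al. (1986) conditions on coordinates and tolerates $\delta=O(\epsilon/n)$; see Chen and Liu (2026, Lemma 3.1) for a recent statement. Combining it with the boosting theorem of Sinclair and Jerrum (1989) gives $\delta=O(\ln n/n)$.

Stochastic localisation (Eldan, 2013; El Alaoui & Montanari, 2022) instead adds a random linear term to the exponent. El Alaoui et al. (2022) made it an algorithm by estimating the means of the resulting distributions. Davies et al. (2026) and Li (2026) corrected the error of such estimates with path weights, and Li obtained an unbiased estimator of the Sherrington–Kirkpatrick partition function. Their mean estimates are specific to the model. For a general sampler, sample averages can be wrong by order $\delta\sqrt n$ in norm, so their direct use reaches only $\delta\approx n^{-1/2}$. We know of no reduction for general weights on the cube that goes beyond this.

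### 1.1 Our Contributions

- Our main result is an FPRAS that tolerates $\delta=c_\eta k^{-1/4}n^{-\eta}$, where $k\le n$ bounds the Hamming diameter of $\mathcal Y$ and the sampler accepts linear terms (Theorem 2.5). It also approximates the gradient and produces samples of any desired accuracy (Section 2.3).
- With samples of the distributions $\pi_\beta$ only, as in Vembu et al. (2009), we raise the tolerance to order $\epsilon/\sqrt L$ at sample size $O(L/\epsilon^2)$. We prove that this tolerance is optimal (Section 2.1). The linear terms in the main result therefore cannot be replaced by temperatures.
- The new ingredient is a recursive mean estimator. It simulates localisation for a short time and filters the sampler's output through a residual that ought to be Gaussian (Section 3).

**Notation:** $\|\cdot\|$ is the Euclidean norm, $d_{\rm TV}$ is total variation distance, and $\chi^2(Q\|P)=\mathbb E_P(dQ/dP-1)^2$. Real arithmetic, standard functions and Gaussian random numbers have unit cost.

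## 2 Inaccurate Samplers: Hardness Result and Approximations

For $\mathcal Y\subseteq\{-1,1\}^n$, let $w(y)=e^{H(y)}$ on $\mathcal Y$ and $w(y)=0$ elsewhere. We assume that $w$ can be evaluated. For a *field* $b\in\mathbb R^n$, let
$$\mu_b(y)\propto w(y)e^{\langle b,y\rangle}.$$
If the coordinates of $y$ are among the features, then $\mu_b=p(\cdot|x,\theta')$ for a shifted parameter $\theta'$, whose norm may exceed $B$.

**Definition 2.1** *A δ-accurate temperature sampler maps $\beta\in[0,1]$ to a random element of $\mathcal Y$ whose law is within $\delta$ of $\pi_\beta$ in total variation. A δ-accurate field sampler does the same for $b\in\mathbb R^n$ and $\mu_b$. Every call uses fresh randomness.*

### 2.1 Hardness with a Temperature Sampler

**Theorem 2.1** *There is a constant $C$ with the following property. Let $L$ be a sufficiently large perfect square, $0<\epsilon\le1/2$, $n\ge5L+\log_2(1/\epsilon)$ and $\delta\ge C\epsilon/\sqrt L$. Suppose an algorithm can evaluate $H:\{-1,1\}^n\to[0,L]$ and call a δ-accurate temperature sampler. If on every such input it returns $(1\pm\epsilon)Z$ with probability $3/4$, then it makes more than $e^{L/16}$ queries in the worst case.*

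**Proof** We perturb the sizes of the level sets of $H$, as in the lower bounds of Kolmogorov (2018) and Guo et al. (2026). Put $M=\sqrt L$, $a=8\epsilon/M$ and $g(j)=\max(j-M/2,0)$. For $t\in[0,M]$ define distributions on $\{0,\dots,M\}$ by
$$\omega_t(j)\propto e^{-(j-t)^2/2},\qquad \omega_t'(j)\propto\omega_t(j)f_t(j),\qquad f_t(j)=e^{a(g(j)-g(t))}.$$
The normaliser of $\omega_t$ is at least $e^{-1/8}$, and $|f_t(j)-1|\le ae^{|j-t|}$. Hence
$$d_{\rm TV}(\omega_t,\omega_t')\le\mathbb E_{\omega_t}|f_t-1|=O(a).$$
For $t=0$ the distance is also $O(Me^{-L/8})$, since $f_0=1$ on $[0,M/2]$ and $f_0\le e^2$.

For the first input, partition the cube uniformly at random into levels $j=0,\dots,M$ of fixed sizes within 1 of $2^n\omega_0(j)$, and set $H=Mj$ on level $j$. For the second input use $\omega_0'$. All these probabilities exceed $e^{-L}$, so rounding causes relative errors of at most $\epsilon e^{-2L}$. Up to these errors, the level under $\pi_\beta$ has law $\omega_{\beta M}$ or $\omega'_{\beta M}$, respectively.

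On both inputs, let the sampler draw $j\sim\omega_{\beta M}$ and return a uniform point of level $j$. It is $O(a)$-accurate. The ratio of the two partition functions is
$$(1+O(a))\,e^{aM/2}\,\frac{\mathbb E_{\omega_M}f_M}{\mathbb E_{\omega_0}f_0}=e^{4\epsilon+O(a)}\ge e^{3\epsilon}>\frac{1+\epsilon}{1-\epsilon}.$$
The algorithm's two output laws must therefore be at distance at least $1/2$.

Reveal the level of every sampled point for free. Given the transcript, the levels of the unrevealed points are uniformly arranged. Compare each input with the following process. A sampler call returns a uniform unrevealed point with level drawn from $\omega_{\beta M}$, and an evaluation at an unrevealed point draws its level from $\omega_0$. During the first $Q$ queries, each answer differs from this process by $O(Qe^{-2L}+Me^{-L/8})$ in total variation. If $Q\le e^{L/16}$, the two transcripts are thus at distance $o(1)$, a contradiction. $\square$

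The matching upper bound is proved in Appendix A.

**Theorem 2.2** *There is a constant $c>0$ such that, given $\epsilon\in(0,1)$, $|\mathcal Y|$ and a $(c\epsilon/\sqrt L)$-accurate temperature sampler, one can compute $(1\pm\epsilon)Z$ with probability $3/4$ from $O(L/\epsilon^2)$ samples, in time polynomial in $L$ and $1/\epsilon$.*

### 2.2 Approximating the Partition Function with a Field Sampler

Let $n\ge2$ and $0<\eta\le1/4$. Let $k\in[1,n]$ be a known bound on the number of coordinates in which two elements of $\mathcal Y$ differ. We assume a δ-accurate field sampler with
$$\delta=c_\eta k^{-1/4}n^{-\eta},\tag{1}$$
where $c_\eta\in(0,1)$ is chosen in Section 3.

Let $T$ be the least power of two with $T\ge2\ln(2n)$. Let $h$ be the largest power of two with $h\le c_0\delta/(n^3T^2)$, where $c_0$ is a sufficiently small absolute constant. Put $K=T/h$ and $\iota=1/(100T)$.

Write $m(b)$ for the mean of $\mu_b$. The *ideal chain* moves from $b$ to $b+hy+\sqrt h\,g$, where $y\sim\mu_b$ and $g\sim N(0,I)$. Started at $b$, it has the same law as
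$$b_t=b+thY+\sqrt h\,(g_1+\dots+g_t),\qquad Y\sim\mu_b,\tag{2}$$
with independent standard Gaussian vectors $g_i$. Indeed, $\|Y\|^2=n$ is constant, so Bayes' rule shows that the law of $Y$ given $b_0,\dots,b_t$ is $\mu_{b_t}$. In particular, $m(b_t)$ is a martingale.

A *drift rule* is a randomised procedure that maps $b$ to a vector $a\in[-1,1]^n$, using fresh randomness on each call. Its *guided chain* moves from $b$ to $b+ha+\sqrt h\,g$. Define
$$\operatorname{err}(b)=\mathbb E\|a-m(b)\|^2+\iota\le5n,\qquad A_t(b)=h\sum_{s=0}^{t-1}\mathbb E\operatorname{err}(b_s),$$
where $(b_s)$ is the **ideal** chain started at $b$. Call the rule *good for $t$ steps* if $A_t(b)\le1/12$ for all $b$.

**Proposition 2.3** *There is a drift rule that is good for $K$ steps and uses $C_\eta n^{O(1/\eta^2)}$ operations and sampler calls.*

Section 3 proves this proposition. To use it, we compare two laws on paths $(b_0,a_0,b_1,\dots,a_{t-1},b_t)$ with $b_0=b$. Under both, $a_s$ is drawn by the rule at $b_s$. Under $\hat P$ the fields follow the guided chain. Under $P$ they follow the ideal chain, and the drifts are ignored. Appendix B proves the following comparison.

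**Lemma 2.4** *If the rule is good for $t$ steps, then both $\chi^2(\hat P\|P)$ and $\chi^2(P\|\hat P)$ are at most $6A_t(b)\le1/2$.*

We can now prove the main theorem.

**Theorem 2.5** *Given a field sampler of accuracy (1), one can generate $\hat y\in\{-1,1\}^n$ and $W\ge0$ such that*
$$\mathbb E\big[W\mathbf 1\{\hat y=y\}\big]=w(y)\ \text{ for all }y,\qquad \mathbb EW^2\le6Z^2,$$
*using $C_\eta n^{O(1/\eta^2)}$ operations and sampler calls and one evaluation of $w$. In particular, for fixed $\eta$, averaging $\lceil20/\epsilon^2\rceil$ independent copies of $W$ is an FPRAS for $Z$.*

**Proof** Run the guided chain of Proposition 2.3 for $K$ steps from $b_0=0$, and let $\hat y=\operatorname{sign}(b_K)$.

Let $P_y$ be the path law whose increments $\xi_s=b_{s+1}-b_s$ are independent $N(hy,hI)$ vectors, with the drifts again drawn and ignored. By (2), $P=\sum_y\mu_0(y)P_y$. The density
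$$D_y=\frac{dP_y}{d\hat P}=\prod_{s=0}^{K-1}\exp\left(\frac{\|\xi_s-ha_s\|^2-\|\xi_s-hy\|^2}{2h}\right)$$
can be computed from the path. With $\Phi$ the standard normal distribution function,
$$\kappa:=P_y(\hat y=y)=\Phi(\sqrt T)^n\ge1-ne^{-T/2}\ge\tfrac12,$$
and $\kappa$ does not depend on $y$.

Return $W=w(\hat y)D_{\hat y}/\kappa$. Then
$$\mathbb E_{\hat P}\big[W\mathbf 1\{\hat y=y\}\big]=w(y)P_y(\hat y=y)/\kappa=w(y).$$
Moreover,
$$W\le2Z\sum_y\mu_0(y)D_y=2Z\,\frac{dP}{d\hat P},$$
so Lemma 2.4 gives $\mathbb EW^2\le4Z^2\cdot\frac32$. Thus $\mathbb EW=Z$ and $\operatorname{Var}W\le5Z^2$, and Chebyshev's inequality finishes the proof. $\square$

### 2.3 Approximating the Gradient and Improving the Sampler

**Corollary 2.6** *Let $\epsilon\in(0,1)$, and take $S=\lceil500/\epsilon^2\rceil$ independent pairs $(\hat y_i,W_i)$. With probability at least $3/4$,*
$$\left\|\frac{\sum_iW_i\phi(x,\hat y_i)}{\sum_iW_i}-\nabla_\theta\ln Z(\theta|x)\right\|\le\epsilon R,$$
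*where terms of weight zero are omitted. Choosing one $\hat y_i$ with probability proportional to $W_i$ (arbitrarily if all weights vanish) gives a sample within $\epsilon$ of $p(\cdot|x,\theta)$ in total variation.*

**Proof** Put $U=\sum_iW_i/(SZ)$ and $V=\sum_iW_i(\phi(x,\hat y_i)-\nabla_\theta\ln Z)/(SZ)$. The gradient equals $\mathbb E_{\mu_0}\phi$, so the summands of $V$ are centred and $\mathbb E\|V\|^2\le24R^2/S$. Also $\mathbb E(U-1)^2\le5/S$. Hence $U\ge1/2$ and $\|V\|\le\epsilon R/2$, except with probability at most $116/(S\epsilon^2)<1/4$.

The chosen point $y^*$ satisfies $\mathbb E[U\mathbf 1\{y^*\in E\}]=\mu_0(E)$ for every set $E$. Its total variation error is therefore at most $\mathbb E|U-1|\le\epsilon$. $\square$

## 3 Sampling Techniques

We construct the drift rule by repeatedly extending the number of steps for which it is good. The construction rests on (2): if $b_t$ comes from the ideal chain and $y\sim\mu_{b_t}$, then
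$$z=\frac{b_t-b-thy}{\sqrt{th}}\tag{3}$$
is standard Gaussian, whatever the weights $w$ are. With a good guided chain, $z$ remains close enough to Gaussian for the sampler's errors to be filtered out.

Let $\lambda(b)\le n$ be the largest eigenvalue of the covariance matrix of $\mu_b$. Our first tool is a discrete form of a standard estimate in stochastic localisation (compare Li, 2026, Lemma 1.8).

**Lemma 3.1** *From any starting field, the ideal chain satisfies $h\sum_{s<K}\mathbb E\lambda(b_s)\le2\sqrt{kT}$.*

**Proof** Let $u$ be a unit eigenvector for $\lambda(b)$, and let $X=\langle u,b_1-b\rangle$. Then $\operatorname{Var}X=h^2\lambda(b)+h\le2h$, and
$$\operatorname{Cov}(\langle u,m(b_1)\rangle,X)=\operatorname{Cov}(\langle u,Y\rangle,X)=h\lambda(b).$$
Cauchy–Schwarz gives $\mathbb E\|m(b_1)-m(b)\|^2\ge h\lambda(b)^2/2$. Apply this at every step. Since martingale increments are orthogonal,
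$$\frac h2\sum_{s<K}\mathbb E\lambda(b_s)^2\le\mathbb E\|Y-m(b)\|^2=\tfrac12\mathbb E\|Y-Y'\|^2\le2k,$$
where $Y'$ is an independent copy of $Y$. Apply Cauchy–Schwarz again, using $hK=T$. $\square$

Our second tool is robust mean estimation from higher moments, in the manner of Hopkins and Li (2018) and Kothari et al. (2018). Appendix C proves the version we need.

**Lemma 3.2** *Let $q\ge1$ be an integer and $\zeta\in(0,1)$. Suppose that $\chi^2(Q\|N(0,I_n))\le1$ and $d_{\rm TV}(Q,Q')\le\delta$. From $N\ge C_qn^{2q}/(\delta^2\zeta)$ independent samples of $Q'$ one can compute, in time $N^{O(1)}$, a vector $\hat z$ such that*
$$\|\hat z-\mathbb E_Qz\|\le27\sqrt q\,\delta^{1-1/(2q)}$$
*with probability at least $1-\zeta$.*

Let $D\ge2$ be the power of two in $[n^\eta,2n^\eta)$, and set
$$q=\lceil1/\eta\rceil,\qquad\rho=28\sqrt q\,\delta^{1-1/(2q)},\qquad J=1+\log_2K,\qquad\zeta=\frac{\iota}{8nJ}.$$
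By (1), $\delta^{-1/q}\le c_\eta^{-1}n^{\eta/2}$. Hence $\rho^2D\sqrt k\le1568\,q\,c_\eta n^{-\eta/2}$. Since $J\sqrt T=O(\ln^{3/2}(n/c_\eta))$, we can fix $c_\eta$ so small that, for all $n$ and $k$,
$$\rho^2JD\sqrt{kT}\le10^{-8}.\tag{4}$$

Let $N=\lceil(C_qn^{2q}+nT)/(\delta^2\zeta)\rceil$. Given a drift rule, consider the following procedure LOOKAHEAD$(b,t)$.

1. Run $N$ independent copies of the guided chain for $t$ steps from $b$. Let $\bar a$ be the average of all $Nt$ drifts.
2. At each endpoint $b_t$, call the sampler once and form the residual (3).
3. Apply Lemma 3.2 to the residuals, and return $\tilde m_t=\bar a-\hat z/\sqrt{th}$.

**Lemma 3.3** *If the rule is good for $t\le K$ steps, then with probability at least $1-2\zeta$,*
$$\|\tilde m_t-m(b)\|\le\Delta(t)+\sigma(t),\qquad\text{where }\ \Delta(t)=\sqrt{6\lambda(b)A_t(b)},\quad\sigma(t)=\frac{\rho}{\sqrt{th}}.$$

**Proof** Let $Q$ be the law of (3) when the path has law $\hat P$ and $y$ is drawn exactly from $\mu_{b_t}$. With $P$ in place of $\hat P$, this law would be $N(0,I)$. Data processing and Lemma 2.4 therefore give $\chi^2(Q\|N(0,I))\le1/2$. The law of the observed residuals is within $\delta$ of $Q$, so Lemma 3.2 applies.

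Taking expectations in (3) gives
$$\mathbb E_{\hat P}\,m(b_t)=\mathbb E\bar a-\mathbb E_Qz/\sqrt{th}.$$
Since $\mathbb E\|\bar a-\mathbb E\bar a\|^2\le n/N$, we have $\|\bar a-\mathbb E\bar a\|\le\delta/\sqrt T\le\delta/\sqrt{th}$ with probability at least $1-\zeta$. Thus $\|\tilde m_t-\mathbb E_{\hat P}\,m(b_t)\|\le\sigma(t)$ with probability at least $1-2\zeta$.

For a unit vector $u$, let $X=\langle u,m(b_t)-m(b)\rangle$. Under $P$, this is a conditional expectation of $\langle u,Y-m(b)\rangle$. It has mean zero and variance at most $\lambda(b)$. By Lemma 2.4,
$$|\mathbb E_{\hat P}X|=\big|\mathbb E_P[(d\hat P/dP-1)X]\big|\le\sqrt{6A_t(b)\lambda(b)}.\qquad\square$$

The term $\Delta$ is unknown and nondecreasing in $t$, while $\sigma$ is known and decreasing. We balance them by the method of Lepski (1990).

**Lemma 3.4** *Let $t<K$ be a power of two. From a rule that is good for $t$ steps one obtains a rule that is good for $t'=\min(Dt,K)$ steps and makes at most $J$ calls to LOOKAHEAD.*

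**Proof** At a field $b$, compute $\tilde m_s$ for every $s\in\mathcal S=\{1,2,4,\dots,t\}$. Choose the largest $\hat s\in\mathcal S$ such that
$$\|\tilde m_{\hat s}-\tilde m_s\|\le4\sigma(s)\quad\text{for all }s\in\mathcal S\text{ with }s\le\hat s.$$
The new drift $a'$ is the projection of $\tilde m_{\hat s}$ onto $[-1,1]^n$. We write $\operatorname{err}'$ and $A'$ for the quantities of the new rule.

*Error at one field.* Suppose that Lemma 3.3 holds for every $s\in\mathcal S$. Let $s^*$ be the largest $s\in\mathcal S$ with $\Delta(s)\le\sigma(s)$. It exists because
$$\Delta(1)^2\le30n^2h\le\delta^2/h\le\sigma(1)^2.$$
For $s\le s^*$, monotonicity gives $\|\tilde m_s-m(b)\|\le2\sigma(s)$. So $s^*$ passes the test, $\hat s\ge s^*$, and
$$\|a'-m(b)\|\le6\sigma(s^*).$$
If $s^*=t$, then $\sigma(s^*)^2=\rho^2/(th)$. Otherwise $s=2s^*$ belongs to $\mathcal S$, and
$$\sigma(s^*)^2=2\sigma(s)^2\le2\sigma(s)\Delta(s)=2\rho\sqrt{6\lambda(b)A_s(b)/(sh)}.$$
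The failure event has probability at most $2J\zeta$, and on it $\|a'-m(b)\|^2\le4n$. It contributes at most $\iota$ to the expectation. Therefore
$$\operatorname{err}'(b)\le\frac{36\rho^2}{th}+177\rho\sqrt{\lambda(b)F(b)}+2\iota,\qquad F(b)=\sum_{s\in\mathcal S}\frac{A_s(b)}{sh}.\tag{5}$$

*Error along the ideal chain.* By the Markov property,
$$h\sum_{j<t'}\mathbb EF(b_j)=\sum_{s\in\mathcal S}\frac1s\sum_{i<s}h\sum_{j<t'}\mathbb E\operatorname{err}(b_{i+j})\le JA_{(D+1)t}(b)\le\frac{J(D+1)}{12}\le JD.$$
Here we bounded $A_{(D+1)t}$ by splitting time into $D+1$ blocks of $t$ steps. Now sum (5) along the chain, and apply Cauchy–Schwarz, Lemma 3.1 and (4):
$$A'_{t'}(b)\le36\rho^2D+177\sqrt{2\rho^2JD\sqrt{kT}}+\frac1{50}<\frac1{12}.\qquad\square$$

**Proof** (of Proposition 2.3) The rule $a=0$ is good for one step, since $5nh\le1/12$. Apply Lemma 3.4 a total of $\lceil\log_DK\rceil$ times.

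Each new rule makes at most $JNK$ calls to its predecessor and uses $(JNK)^{O(1)}$ further operations and samples. If $n\ge1/c_\eta$, then $K=n^{O(1)}$, $N\le C_\eta n^{O(1/\eta)}$, and there are $O(1/\eta)$ levels. This gives the stated cost. For smaller $n$, the cost is bounded in terms of $\eta$ alone. $\square$

## 4 Application Settings

We evaluate (1) for the output spaces considered by Vembu et al. (2009). In each case $\eta>0$ is arbitrarily small and fixed, and constants depend on $\eta$.

**Vertices of a hypercube:** With $d$ labels, $n=k=d$, and a field shifts the score of each label. An error of order $d^{-1/4-\eta}$ suffices, whatever the interactions between labels. If at most $s$ labels are active, then $k\le2s$, and order $s^{-1/4}d^{-\eta}$ suffices.

**Permutations:** Encode a ranking of $d$ labels by its permutation matrix. Then $n=d^2$ and $k\le2d$, and a field shifts the score of each label–position pair. The tolerance is of order $d^{-1/4-\eta}$.

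**Subtrees of a tree:** Encode a rooted subtree of a $d$-vertex tree by its vertex set. Then $k\le n=d$, and the tolerance is again of order $d^{-1/4-\eta}$.

## 5 Conclusions and Future Work

The accuracy needed from a sampler depends on which parameters it can vary. For temperatures, the threshold is $\Theta(\epsilon/\sqrt L)$. For fields, a single sampler with error $c_\eta n^{-1/4-\eta}$ serves every $\epsilon$.

We have not shown that the exponent $1/4$ is optimal. It enters through Lemma 3.1, and we do not know whether a small constant error would suffice. The polynomial in Theorem 2.5 also has high degree, and reducing it would be necessary for practical use.

## A Approximating the Partition Function with a Temperature Sampler

We combine a short adaptive schedule, an idea of Štefankovič et al. (2009), with the acceptance ratio identity of Bennett (1976).

**Proof** (of Theorem 2.2) Let $\psi(\beta)=\ln\sum_ye^{\beta H(y)}$. The sum of the two Kullback–Leibler divergences between $\pi_\alpha$ and $\pi_\beta$ is $(\beta-\alpha)(\psi'(\beta)-\psi'(\alpha))$. Call $[\alpha,\beta]$ *long* if this exceeds $1/16$. If the interval is not long, Pinsker's inequality gives $d_{\rm TV}(\pi_\alpha,\pi_\beta)\le1/8$.

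The function $\psi'$ is nondecreasing with values in $[-L,L]$. So at most $\min(2^j,32L2^{-j})$ dyadic intervals of length $2^{-j}$ are long, and at most $23\sqrt L$ are long in total.

*The schedule.* To test $[\alpha,\beta]$, draw $O(\ln(2L))$ fresh samples at each endpoint. Let $a$ be an empirical median of $H$ at $\alpha$. Accept if at least a quarter of the samples at $\beta$ have $H\le a$. Otherwise bisect the interval and test both halves. Start from $[0,1]$, and abort if more than $M=\lceil47\sqrt L\rceil$ tests are needed.

We may assume $\delta\le1/32$. The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $s$ samples has uniform error above $u$ with probability at most $2e^{-2su^2}$. Thus, with probability at least $7/8$, all empirical distribution functions in the tests are within $1/16$ of those of $H$ under the exact distributions.

On this event, an interval that is not long has $\pi_\beta(H\le a)\ge7/16-1/8$ and is accepted. Only long intervals are bisected, so the procedure does not abort. Every accepted interval satisfies
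$$\pi_\alpha(H\ge a)\ge7/16,\qquad\pi_\beta(H\le a)\ge3/16.$$

*The ratios.* For an accepted interval, let
$$u=\mathbb E_{\pi_\alpha}\min\{1,e^{(\beta-\alpha)(H-a)}\},\qquad v=\mathbb E_{\pi_\beta}\min\{1,e^{-(\beta-\alpha)(H-a)}\}.$$
Both are at least $3/16$, and expanding the sums gives $e^{\psi(\beta)-\psi(\alpha)}=e^{(\beta-\alpha)a}u/v$.

The corresponding expectations $u',v'$ under the sampler are within $\delta$ of $u,v$, and hence at least $1/8$. Replacing all the $u,v$ by $u',v'$ changes the logarithm of the telescoping product by at most $16M\delta$. This is at most $\epsilon/10$ for small $c$.

Estimate each $u'$ and $v'$ by the mean of $S=\lceil CM/\epsilon^2\rceil$ fresh samples. The product of the estimates of the $u'$ has relative variance at most $(1+8/S)^M-1$, and the same holds for the $v'$. For a large constant $C$, both products are within $1\pm\epsilon/10$ of their means with probability at least $7/8$. Since $e^{\psi(0)}=|\mathcal Y|$, we obtain $(1\pm\epsilon)Z$. The number of samples is $O(M\ln(2L)+MS)=O(L/\epsilon^2)$. $\square$

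## B Comparison of the Ideal and Guided Chains

**Proof** (of Lemma 2.4) *One step.* Fix $b$ and $a$. Let $f$ be the density of the ideal increment with respect to the guided increment $ha+\sqrt h\,g$. Then
$$f(g)=\mathbb E_v\,e^{\langle v,g\rangle-\|v\|^2/2},\qquad v=\sqrt h\,(y-a),\quad y\sim\mu_b,$$
and $\|v\|^2\le4nh\le1$. For $g\sim N(0,I)$ we have $\mathbb Ef=1$. With $v'$ an independent copy of $v$,
$$\mathbb E(f-1)^2=\mathbb Ee^{\langle v,v'\rangle}-1\le h\|m(b)-a\|^2+(4nh)^2.$$
Jensen's inequality over $v$ gives $\mathbb Ef^{-12}=O(1)$. Together with $|e^u-1|\le|u|e^{|u|}$, it also gives $\mathbb E|f-1|^6=O((nh)^3)$.

For $j=\pm3$, Taylor's theorem yields
$$f^j\le1+j(f-1)+6(f-1)^2+10|f-1|^3\max(1,f^{-6}).$$
By Cauchy–Schwarz and the choice of $h$,
$$\mathbb Ef^{\pm3}\le1+6h\|m(b)-a\|^2+O((nh)^{3/2})\le1+6h\big(\|m(b)-a\|^2+\iota\big).\tag{6}$$

*Paths.* We have $\ell:=d\hat P/dP=\prod_{s<t}r_s$, where $r_s$ is the value of $1/f$ at step $s$. The two divergences in the lemma equal $\mathbb E_P\ell^\alpha-1$ for $\alpha=2$ and $\alpha=-1$.

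Let $c_s=\mathbb E_P[r_s^{2\alpha}\mid b_s,a_s]$. This equals $\mathbb Ef^{1-2\alpha}$, so it is bounded by (6). The product $\prod_s(r_s^{2\alpha}/c_s)$ has mean one under $P$. Under $P$, the drifts are also independent given the fields. Cauchy–Schwarz therefore gives
$$(\mathbb E_P\ell^\alpha)^2\le\mathbb E_P\prod_{s<t}c_s\le u(b):=\mathbb E_P\prod_{s<t}\big(1+6h\operatorname{err}(b_s)\big).$$

We finish with the argument of Khasminskii (1959). The supremum $u^*=\sup_bu(b)$ is finite because $\operatorname{err}$ is bounded. The identity $\prod_s(1+x_s)=1+\sum_sx_s\prod_{j>s}(1+x_j)$ and the Markov property give
$$u(b)\le1+6A_t(b)\,u^*.$$
Since $A_t\le1/12$, we get $u^*\le2$. Hence $\mathbb E_P\ell^\alpha\le\sqrt{1+12A_t(b)}\le1+6A_t(b)$. $\square$

## C Robust Estimation of the Residual Mean

**Proof** (of Lemma 3.2) Let $\gamma=N(0,I_n)$. Let $\Psi(z)$ be the vector of orthonormal Hermite polynomials of degree at most $q$, which has at most $(n+1)^q$ entries.

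Gaussian hypercontractivity (O'Donnell, 2014, Chapters 9 and 11) states that $\|f\|_{L^j(\gamma)}\le(j-1)^{q/2}\|f\|_{L^2(\gamma)}$ for $j\ge2$ and polynomials $f$ of degree at most $q$. If $\mathbb E_\gamma f^2=1$, Cauchy–Schwarz then gives
$$\mathbb E_Qf^2\le\sqrt2\cdot3^q,\qquad\mathbb E_Qf^4\le\sqrt2\cdot49^q.$$

Couple the observed samples $z_i'$ with independent samples $z_i\sim Q$ so that $\Pr(z_i\ne z_i')\le\delta$. Let $G=\{i:z_i=z_i'\}$ and $\bar z=N^{-1}\sum_iz_i$. For large $C_q$, Chebyshev's inequality (in Frobenius norm for the matrix) shows that with probability at least $1-\zeta$,
$$|G|\ge(1-2\delta)N,\qquad\|\bar z-\mathbb E_Qz\|\le\delta,\qquad\frac1N\sum_i\Psi(z_i)\Psi(z_i)^\top\preceq2\cdot3^qI.\tag{7}$$

Consider weights $\omega\in[0,1]^N$ with $\sum_i\omega_i\ge(1-2\delta)N$ and with $\omega_i=0$ whenever $\|\Psi(z_i')\|^2>2\cdot3^qN$. Over these weights, minimise
$$\lambda_{\max}\Big(\frac1N\sum_i\omega_i\Psi(z_i')\Psi(z_i')^\top\Big)$$
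to additive error 1. The objective is convex and $2\cdot3^q\sqrt N$-Lipschitz on a set of diameter at most $\sqrt N$, so the projected subgradient method takes polynomial time. Return $\hat z=N^{-1}\sum_i\omega_iz_i'$, or $0$ if no weights are feasible.

Assume (7). The indicator of $G$ is feasible and has value at most $2\cdot3^q$, so the computed weights have value at most $3^{q+1}$. For a unit vector $u$, expand $\langle u,z\rangle^q$ in the basis $\Psi$. Its coefficient vector has squared norm $\mathbb E_\gamma\langle u,z\rangle^{2q}\le(2q)^q$. Therefore
$$\frac1N\sum_i\omega_i\langle u,z_i'\rangle^{2q}\le(18q)^q,\qquad\frac1N\sum_i\langle u,z_i\rangle^{2q}\le(18q)^q.$$
Finally,
$$\hat z-\bar z=\frac1N\sum_{i\notin G}\omega_iz_i'-\frac1N\sum_{i\notin G}z_i-\frac1N\sum_{i\in G}(1-\omega_i)z_i.$$
Each of the three terms has total weight at most $2\delta$. By Hölder's inequality, its inner product with $u$ is at most $(2\delta)^{1-1/(2q)}\sqrt{18q}$ in absolute value. Hence
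$$\|\hat z-\mathbb E_Qz\|\le\delta+6\sqrt{18q}\,\delta^{1-1/(2q)}\le27\sqrt q\,\delta^{1-1/(2q)}.\qquad\square$$
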